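# A Short Proof of Almost Global Stability for a Geodesic Feedback Law on SO(n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markdahl, Hoppe, Wang, and Hu introduced a kinematic feedback law on $\mathsf{SO}(n)$ whose gains are an orthogonal projection and a positive scalar. They showed that it makes the identity locally exponentially stable, and attractive outside a meager set of measure zero. This paper gives an elementary proof of that theorem for every dimension and all such gains. The key observation is that a Zubov function of the closed loop is a polynomial on each set of rotations that share a reduced attitude. One convergent trajectory from such a set therefore forces almost all trajectories from it to converge. The undesired equilibria are never examined, and no invariant manifold theory is used. A short derivation of the exact solutions on $\mathsf{SO}(3)$ is also given, for a projection of rank one and initial attitudes other than half-turns.

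**Keywords:** Attitude control, almost global stability, Zubov function, Riccati equation, special orthogonal group.

## 1. Introduction

No continuous, time-invariant feedback makes a single attitude of a rigid body globally asymptotically stable [1]. The natural substitute is almost global stability, where the hard step is usually to show that the non-convergent initial conditions form a null set. Markdahl, Hoppe, Wang, and Hu [2] prove such a result for a kinematic feedback on $\mathsf{SO}(n)$ whose gains are an orthogonal projection $P$ and a scalar $k>0$. Their feedback gives priority to the reduced attitude, which evolves independently of the rest of the state and follows a great circle when $P$ has rank one.

The proof in [2] goes through the undesired equilibria. It locates them by LaSalle's principle, sorts them into manifolds, and computes the spectrum of the linearization at each one, counting multiplicities to verify normal hyperbolicity. A theorem of Aulbach [3] then shows that every trajectory has a limit. A theorem of Freeman [4] shows that the unstable equilibria attract only a null set.

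To our knowledge, that is the only earlier proof that covers every $P$. Exact solutions settle special cases, namely $n=3$ with $\operatorname{rank}P=1$ [5] and $\operatorname{rank}P\geq n-1$ [6]; see also [7]. The case $P=I$ is a gradient flow and is treated by Morse–Bott theory in [8]. The closed loop has a cascade structure, but the cascade theorem of [9] assumes hyperbolic equilibria. Here the relevant equilibria include continua as soon as $\operatorname{rank}P\leq n-3$.

This paper proves the stability theorem of [2], for all $n$, $P$, and $k>0$, by working with the region of attraction directly. Call a *fiber* the set of all rotations with a given reduced attitude. We show that the non-convergent initial conditions in each fiber are the zeros of a polynomial, and that almost every fiber contains a convergent one. The tools are Liouville's determinant formula, linearization at the identity, Fubini's theorem, and two elementary facts about polynomials. No result of [2] is assumed. Their second main result, the exact solution on $\mathsf{SO}(3)$ for $\operatorname{rank}P=1$, is recovered separately from two scalar equations.

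Several ingredients are borrowed. The autonomous equation for the reduced attitude and the eigenvalues at the identity are in [2], and both are rederived below. Describing a region of attraction by an integral along trajectories is Zubov's method [10], which is used numerically on $\mathsf{SO}(n)$ in [11]. The passage from a Riccati equation to a linear system is known as Radon's lemma [12]. It underlies the phase portraits in [13] and the solution for the reduced attitude in [2]. A comment in the arXiv source file of [2] notes that the remaining variables also obey a Riccati equation, but sets it aside because the linear system is time-varying. What is added here is that this system need not be solved: a determinant formed from it converges to a Zubov function.

## 2. Preliminaries

Write $\mathsf{SO}(n)$ for the group of real orthogonal $n\times n$ matrices of determinant one, and $\mathsf{so}(n)$ for the space of skew-symmetric matrices. The groups $\mathsf{SO}(0)$ and $\mathsf{SO}(1)$ are trivial. On a compact matrix group, *null* and *almost every* refer to the Haar probability measure, which has the same null sets as Lebesgue measure in charts. A *polynomial* on a set of matrices is the restriction of a real polynomial in the matrix entries. An equilibrium is *almost globally asymptotically stable* if it is stable and its region of attraction has a null complement.

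Let $\|\cdot\|$ be the Frobenius norm. If $\Pi$ is an orthogonal projection and $R\in\mathsf{SO}(n)$, then expanding the square gives

$$
\operatorname{tr}(\Pi-R\Pi)=\tfrac12\|\Pi-R\Pi\|^2. \tag{1}
$$

*Liouville's formula* states that if a square matrix $Y$ satisfies $\dot Y=CY$ or $\dot Y=YC$, with $C(t)$ continuous, then

$$
\det Y(t)=\det Y(0)\,\exp\int_0^t\operatorname{tr}C(s)\,\mathrm ds .
$$

## 3. Problem Description

The attitude $R\in\mathsf{SO}(n)$ obeys $\dot R=UR$, where $U\in\mathsf{so}(n)$ is the input. The following feedback is meant to bring $R$ to $I$.

**Algorithm 1** (Markdahl, Hoppe, Wang, and Hu [2]). Fix $k>0$ and a matrix $P\in\mathbb R^{n\times n}$ with $P^2=P=P^\top$. Put $Q=I-P$ and apply

$$
U=PR^\top-RP+kRQ(R^\top-R)QR^\top .
$$

The closed loop is

$$
\dot R=P-RPR+kRQ(R^\top-R)Q, \tag{2}
$$

or equivalently

$$
\dot R=R(N^\top-N),\qquad N=PR+kQRQ. \tag{3}
$$

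This is a smooth vector field on a compact manifold, so the solution $R(t)$ with $R(0)=R_0$ exists and is unique for all $t\in\mathbb R$. The identity is an equilibrium. Denote its region of attraction and the complement of that region by

$$
\mathcal R=\{R_0\in\mathsf{SO}(n)\mid R(t)\to I\text{ as }t\to\infty\},\qquad \mathcal B=\mathsf{SO}(n)\setminus\mathcal R .
$$

The problem is to prove that $I$ is locally exponentially stable and that $\mathcal B$ is null and meager.

## 4. The Reduced Attitude

The reduced attitude is $H=RP$. The rotations with the same reduced attitude as $R$ make up the *fiber* $R\mathcal G$, where

$$
\mathcal G=\{G\in\mathsf{SO}(n)\mid GP=P\}.
$$

Let $p=\operatorname{rank}P$. In an orthonormal basis adapted to $P$, the group $\mathcal G$ consists of the matrices $\operatorname{diag}(I_p,D)$ with $D\in\mathsf{SO}(n-p)$.

Multiply (2) by $P$ on the right. Since $QP=0$ and $HP=H$,

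$$
\dot H=P-H^2=(I+H)(P-H). \tag{4}
$$

Solutions of (4) are unique. Hence two solutions of (2) that lie in a common fiber at one time do so at all times.

**Proposition 2.** *If $\det(I+R_0P)\neq0$, then there are times $t_j\to\infty$ and a matrix $G\in\mathcal G$ such that $R(t_j)\to G$.*

*Proof.* Apply Liouville's formula to $I+H$. By (4) and (1),

$$
\det(I+H(t))=\det(I+R_0P)\,\exp\int_0^t\tfrac12\|P-H(s)\|^2\,\mathrm ds .
$$

The left side is bounded, so the integral is bounded. Thus $H(t_j)\to P$ along some sequence $t_j\to\infty$. By compactness we may assume that $R(t_j)$ converges to a rotation $G$, and then $GP=P$. ∎

## 5. The Full Attitude

The argument has three steps: (i) local stability and Proposition 2 supply one point of $\mathcal R$ in almost every fiber; (ii) within each fiber, $\mathcal B$ is the zero set of a polynomial; and (iii) integration over the fibers shows that $\mathcal B$ is null.

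### 5.1. The Indirect Method of Lyapunov

**Proposition 3.** *The identity is a locally exponentially stable equilibrium of (2), and $\mathcal R$ is open. If $\det(I+R_0P)\neq0$, then the fiber $R_0\mathcal G$ contains a point of $\mathcal R$.*

*Proof.* The linearization of (3) at $I$, on the tangent space $\mathsf{so}(n)$, is

$$
\dot S=-SP-PS-2kQSQ .
$$

Every $S\in\mathsf{so}(n)$ is the sum of the skew-symmetric matrices $PSP$, $PSQ+QSP$, and $QSQ$. The right side multiplies these by $-2$, $-1$, and $-2k$, respectively. Local exponential stability follows by Lyapunov's indirect method [14]. In particular, $\mathcal R$ contains an open neighborhood of $I$. It is the union of the preimages of that neighborhood under the flow, so it is open.

Suppose that $\det(I+R_0P)\neq0$, and take $t_j$ and $G$ from Proposition 2. Then $R(t_j)G^\top\to I$, so $R(t_j)G^\top\in\mathcal R$ for some $j$. The solution that passes through this point at time $t_j$ converges to $I$. It shares a fiber with $R(t)$ at $t=t_j$, and therefore also at $t=0$. ∎

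### 5.2. The Method of Zubov

Let $c=\operatorname{tr}(P+kQ)$. By (1) and (3), the function $V(R)=c-\operatorname{tr}N$ satisfies

$$
V(R)=\tfrac12\|(I-R)P\|^2+\tfrac k2\|(I-R)Q\|^2 .
$$

It is nonnegative and vanishes only at $I$. With the convention $\exp(-\infty)=0$, define the Zubov function

$$
z(R_0)=\exp\Big(-\int_0^\infty V(R(s))\,\mathrm ds\Big).
$$

**Proposition 4.** *The zero set of $z$ is $\mathcal B$. On each fiber, $z$ is a polynomial of degree at most $n$.*

*Proof.* If $R_0\in\mathcal R$, then $V(R(t))$ decays exponentially by Proposition 3, so $z(R_0)>0$. If $R_0\in\mathcal B$, then $R(t)$ stays in the compact set $\mathcal B$, on which $V$ has a positive minimum. Hence $z(R_0)=0$.

Now fix a fiber and let $R_0$ range over it. Since $RQR^\top=I-HH^\top$, we have

$$
N=MR,\qquad M=P+kQ(I-HH^\top).
$$

By (4), the function $M(t)$ is the same for all $R_0$ in the fiber.

Let $Y$ solve $\dot Y=NY$ with $Y(0)=I$, and put $X=RY$. Then $\dot Y=MX$, and (3) gives

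$$
\dot X=R(N^\top-N)Y+RNY=RN^\top Y=M^\top Y .
$$

Thus $(X,Y)$ solves a linear system whose coefficients depend only on the fiber and on time, with initial value $(R_0,I)$. Consequently

$$
Y(t)=A(t)R_0+B(t),
$$

where $A(t)$ and $B(t)$ are blocks of the transition matrix and are the same for all $R_0$ in the fiber. Liouville's formula for $\dot Y=NY$ yields

$$
\exp\Big(-\int_0^tV(R(s))\,\mathrm ds\Big)=e^{-ct}\det\big(A(t)R_0+B(t)\big). \tag{5}
$$

For each $t$, the right side is a polynomial in $R_0$ of degree at most $n$. The left side decreases to $z(R_0)$ as $t\to\infty$. A pointwise limit of polynomials of degree at most $n$ is again such a polynomial, by Lemma 8 in Appendix A. ∎

### 5.3. Global Stability Analysis

**Theorem 5.** *For every $n$, every orthogonal projection $P\in\mathbb R^{n\times n}$, and every $k>0$, the equilibrium $I$ of (2) is almost globally asymptotically stable and locally exponentially stable. The set $\mathcal B$ of initial conditions that are not attracted to $I$ is closed, null, and nowhere dense. In particular, it is meager in $\mathsf{SO}(n)$.*

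*Proof.* Proposition 3 gives local exponential stability and shows that $\mathcal B$ is closed. Let $\mu$ and $\nu$ be the Haar probability measures of $\mathsf{SO}(n)$ and $\mathcal G$.

The polynomial $\det(I+RP)$ equals $2^p$ at $R=I$. By Lemma 9 in Appendix A, it is nonzero for almost every $R$. For each such $R$, Propositions 3 and 4 show that $G\mapsto z(RG)$ is a polynomial on $\mathcal G\simeq\mathsf{SO}(n-p)$ that does not vanish identically. Its zero set $\{G\in\mathcal G\mid RG\in\mathcal B\}$ is $\nu$-null, again by Lemma 9. The right invariance of $\mu$ and Fubini's theorem give

$$
\mu(\mathcal B)=\int_{\mathcal G}\mu\{R\mid RG\in\mathcal B\}\,\mathrm d\nu(G)=\int_{\mathsf{SO}(n)}\nu\{G\mid RG\in\mathcal B\}\,\mathrm d\mu(R)=0 .
$$

Nonempty open sets have positive measure, so the closed set $\mathcal B$ is nowhere dense. ∎

## 6. Exact Solutions on SO(3)

This section is independent of the proof above. Let $n=3$ and $\operatorname{rank}P=1$, and choose coordinates so that $P=e_1e_1^\top$. Let $S(x)$ be the matrix of $y\mapsto x\times y$. Let

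$$
\mathcal N=\{R\in\mathsf{SO}(3)\mid\operatorname{tr}R=-1\}
$$

be the set of half-turns, that is, of rotations with eigenvalue $-1$.

We use the familiar swing–twist factorization

$$
R=\exp(\vartheta S(u))\exp(\varphi S(e_1)), \tag{6}
$$

where $u$ is a unit vector orthogonal to $e_1$. Every rotation has this form with $\vartheta\in[0,\pi]$ and $\varphi\in(-\pi,\pi]$. Indeed, the first factor can be chosen to carry $e_1$ to $Re_1$, and what remains fixes $e_1$.

**Theorem 6.** *Let $n=3$, $P=e_1e_1^\top$, and $k>0$. Let $R_0\notin\mathcal N$ have the parameters $u,\vartheta_0,\varphi_0$ in (6). Then the solution of (2) is given by (6) with the same $u$ and with the angles in $(-\pi,\pi)$ determined by*

$$
\tan\frac{\vartheta(t)}2=e^{-t}\tan\frac{\vartheta_0}2,\qquad
\tan\frac{\varphi(t)}2=\Big(e^{2t}\cos^2\frac{\vartheta_0}2+\sin^2\frac{\vartheta_0}2\Big)^{-k}\tan\frac{\varphi_0}2 .
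$$

*In particular, $R(t)e_1$ approaches $e_1$ along a great circle. Moreover, $\mathcal B=\mathcal N$.*

*Proof.* In the basis $(e_1,\,u\times e_1,\,u)$, the matrix of $P$ is unchanged and (6) reads

$$
R=\begin{bmatrix}
\cos\vartheta&-\sin\vartheta\cos\varphi&\sin\vartheta\sin\varphi\\
\sin\vartheta&\cos\vartheta\cos\varphi&-\cos\vartheta\sin\varphi\\
0&\sin\varphi&\cos\varphi
\end{bmatrix}.
$$

It follows that $1+\operatorname{tr}R=(1+\cos\vartheta)(1+\cos\varphi)$ and

$$
PR^\top-RP=-\sin\vartheta\,S(u),\qquad Q(R^\top-R)Q=-(1+\cos\vartheta)\sin\varphi\,S(e_1).
$$

For constant $u$, the derivative of (6) is $\dot\vartheta\,S(u)R+\dot\varphi\,RS(e_1)$. Hence (6) solves (2) whenever

$$
\dot\vartheta=-\sin\vartheta,\qquad\dot\varphi=-k(1+\cos\vartheta)\sin\varphi. \tag{7}
$$

If $R_0\in\mathcal N$, then one of the two angles starts at $\pi$ and stays there. The solution remains in $\mathcal N$, so $R_0\in\mathcal B$.

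If $R_0\notin\mathcal N$, put $a=\tan(\vartheta/2)$ and $b=\tan(\varphi/2)$. Then (7) becomes $\dot a=-a$ and $\dot b=-k(1+\cos\vartheta)b$. The first equation gives the formula for $\vartheta$, and therefore

$$
1+\cos\vartheta=\frac2{1+a^2}=\frac{\mathrm d}{\mathrm dt}\log\Big(e^{2t}\cos^2\frac{\vartheta_0}2+\sin^2\frac{\vartheta_0}2\Big).
$$

Integrating the second equation gives the formula for $\varphi$. Both angles tend to zero, so $R_0\in\mathcal R$. The vector $R(t)e_1$ stays on the great circle orthogonal to $u$. ∎

**Example 7.** In the setting of Theorem 6, the function $z$ can be computed. Along a solution outside $\mathcal N$, equation (7) gives

$$
\begin{aligned}
V&=(1+k)(1-\cos\vartheta)+k(1+\cos\vartheta)(1-\cos\varphi)\\
&=\frac{\mathrm d}{\mathrm dt}\log\big[(1+\cos\vartheta)^{1+k}(1+\cos\varphi)\big].
\end{aligned}
$$

Integration over $[0,\infty)$ yields

$$
z(R)=\Big(\frac{1+r_{11}}2\Big)^{k}\,\frac{1+\operatorname{tr}R}4,\qquad r_{11}=e_1^\top Re_1 .
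$$

The formula also holds on $\mathcal N$, where both sides vanish. The first factor is constant on each fiber, so $z$ is a polynomial there even when $k$ is not an integer, in agreement with Proposition 4.

## 7. Conclusions

Once the initial reduced attitude is fixed, Algorithm 1 generates a time-varying Riccati equation. The determinant identity (5) then shows that the non-convergent initial conditions form an algebraic subset of each fiber. Almost global stability reduces to finding one convergent trajectory from almost every fiber, which the reduced attitude dynamics provide. The analysis in [2] also describes the limits of the exceptional trajectories. That information is not part of the stability theorem, and the present proof neither needs nor recovers it.

## References

[1] S. P. Bhat and D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 39:63–70, 2000.

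[2] J. Markdahl, J. Hoppe, L. Wang, and X. Hu. A geodesic feedback law to decouple the full and reduced attitude. *Systems & Control Letters*, 102:32–41, 2017. arXiv:1702.05646.

[3] B. Aulbach. *Continuous and Discrete Dynamics near Manifolds of Equilibria*. Lecture Notes in Mathematics 1058, Springer, 1984.

[4] R. A. Freeman. A global attractor consisting of exponentially unstable equilibria. In *Proceedings of the American Control Conference*, 2013.

[5] J. Markdahl, J. Hoppe, L. Wang, and X. Hu. Exact solutions to the closed loop kinematics of an almost globally stabilizing feedback law on SO(3). In *Proceedings of the 51st IEEE Conference on Decision and Control*, pages 2274–2279, 2012.

[6] J. Markdahl, J. Thunberg, J. Hoppe, and X. Hu. Analytical solutions to feedback systems on the special orthogonal group SO(n). In *Proceedings of the 52nd IEEE Conference on Decision and Control*, 2013.

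[7] J. Markdahl and X. Hu. Exact solutions to a class of feedback systems on SO(n). *Automatica*, 63:138–147, 2016.

[8] G. S. Schmidt, C. Ebenbauer, and F. Allgöwer. On the differential equation $\dot\Theta=(\Theta^\top-\Theta)\Theta$ with $\Theta\in SO(n)$. arXiv:1308.6669, 2013.

[9] J. Welde, M. D. Kvalheim, and V. Kumar. A compositional approach to certifying the almost global asymptotic stability of cascade systems. arXiv:2303.15535, 2023.

[10] V. I. Zubov. *Methods of A. M. Lyapunov and Their Application*. Noordhoff, 1964.

[11] A. Akhtar and M. Barreau. Learning neural maximal Lyapunov functions on SO(n). arXiv:2606.19669, 2026.

[12] H. Abou-Kandil, G. Freiling, V. Ionescu, and G. Jank. *Matrix Riccati Equations in Control and Systems Theory*. Birkhäuser, 2003.

[13] M. A. Shayman. Phase portrait of the matrix Riccati equation. *SIAM Journal on Control and Optimization*, 24:1–65, 1986.

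[14] H. K. Khalil. *Nonlinear Systems*. Third edition, Prentice Hall, 2002.

[15] B. S. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107:529–530, 2020.

## Appendix A. Lemmas

Both lemmas are standard. Proofs are included for completeness.

**Lemma 8.** *Let $f_t$, $t\geq0$, be polynomials of degree at most $d$ on a set $\mathcal F\subset\mathbb R^{n\times n}$. If $f_t$ converges pointwise on $\mathcal F$ as $t\to\infty$, then the limit is a polynomial of degree at most $d$ on $\mathcal F$.*

*Proof.* The polynomials of degree at most $d$, viewed as functions on $\mathcal F$, form a finite-dimensional vector space. Point evaluations span its dual, since only the zero function is annihilated by all of them. Choose points $R_1,\dots,R_m\in\mathcal F$ whose evaluations form a basis of the dual, and let $g_1,\dots,g_m$ be the dual basis of polynomials. Then $f_t=\sum_i f_t(R_i)g_i$, and each coefficient converges. ∎

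**Lemma 9.** *If a polynomial $f$ on $\mathsf{SO}(m)$ does not vanish identically, then its zero set is null.*

*Proof.* For $m\leq1$ the zero set is empty. For $m\geq2$, the map $\exp:\mathsf{so}(m)\to\mathsf{SO}(m)$ is real analytic and onto. Hence $f\circ\exp$ is a real analytic function on a Euclidean space and is not identically zero. The zero set $\mathcal Z$ of such a function has Lebesgue measure zero [15]. The zero set of $f$ is $\exp(\mathcal Z)$, and a smooth map between manifolds of equal dimension takes null sets to null sets. ∎
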